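# Beyond Pairwise Masking: A Dichotomy for Oblivious Transfer and Sharp Thresholds for Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Users can average their data privately by exchanging masks that cancel in the sum. This needs only secure channels, but under collusion it is less accurate than a trusted curator. General secure computation removes the loss at the price of oblivious transfer (OT). We show that this price is necessary. Our main result is a dichotomy for arbitrary efficient protocols: either a protocol yields OT for infinitely many security parameters, or whatever one side can predict about the other is known to both. In the second case, computational differential privacy on any fixed finite task obeys every lower bound that follows from the product structure of transcripts, with the same constants. Hence any constant-factor improvement on masked averaging implies infinitely-often OT. So does any constant improvement on randomized response, for any function of the users' bits. We also obtain thresholds for inner products and selection that are tight up to a logarithm, and the exact threshold for amplifying weak OT.

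## 1 Introduction

Learning from personal data without collecting it requires protocols that stay private when many participants collude. Dellenbach, Bellet and Ramon (2018) proposed GOPA, in which neighbors exchange canceling noise before averaging their values. Sabater et al. (2022) made it differentially private by letting each user add some independent noise. When only a fraction $1/k$ of the users is honest, the variance is about $k$ times that of a trusted curator. For the learning tasks that Dellenbach et al. name as their next goal, the loss can be much larger. Choosing the best of $d$ features from noisy averages takes a number of users polynomial in $d$, whereas a curator needs $O(\log d)$.

Oblivious transfer removes these losses, because it lets the users simulate the curator. Much useful cryptography is not known to imply OT, including pseudorandom generators, commitments, signatures and key agreement. Can any of it improve accuracy? The question of the minimal assumption has been studied since the lower bounds of McGregor et al. (2010); see Vadhan (2017). To our knowledge, OT was known to be necessary only for two-party XOR and inner products, and only at accuracies well beyond the information-theoretic limits.

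In this paper we give one argument that applies to every finite task. Suppose that Alice can predict something about Bob, and that Bob cannot reproduce her prediction. We show that this alone yields OT (Theorem 1). Without OT, the parties' predictions about each other therefore behave like a public transcript. This lets us replace a computationally private protocol by an unconditionally private mechanism of product form, with the same accuracy and privacy parameters (Theorem 2). It follows that each of the following implies OT:

- averaging with a constant factor less error than pairwise masking;
- computing any function of the users' bits more accurately than randomized response, when all users but one may collude;
- estimating the inner product of two $m$-bit vectors with error $o(\sqrt m/\log m)$;
- selecting among $d$ features with $o(d/\varepsilon)$ users, half of whom may collude.

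The results have two limitations. First, the OT is secure against uniform adversaries on an infinite set of security parameters, as in the dichotomy of Haitner et al. (2018) for key agreement. Second, the task is fixed while the security parameter grows. This covers any protocol whose data size and security parameter can be chosen separately. For averaging we also let the number of users grow.

Section 2 sets up the model and Section 3 reviews earlier work. Section 4 presents the dichotomy and the protocol behind it, and Section 5 derives the thresholds. All proofs are in the supplementary material.

## 2 Preliminaries

There is a fixed number $k\ge2$ of parties. Party $i$ holds a tuple $x_i$ of records, ranging over a finite set. Each party is a uniform probabilistic polynomial-time (PPT) algorithm in a security parameter $\kappa$. The parties communicate over private channels, and all of them output the same value $Y$ from a finite set. A network of many users fits this model once we split it into $k$ groups and let one party run each group.

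### 2.1 Adversary Model

The adversary is an honest-but-curious coalition $S$ of parties. Its view $V_S$ consists of its inputs, its random tapes and the messages it receives. Tapes are infinite and are read sequentially. We write $V_{-i}$ for the view of all parties except $i$. Adversaries are uniform PPT algorithms and always receive $1^\kappa$.

A weak adversary makes our results stronger. In particular, they apply to protocols that resist malicious users, and to any network graph.

### 2.2 Privacy Model

A protocol is **$(\varepsilon,\delta)$-private** if, for every party $i$, all inputs $x,x'$ that differ in one record of $i$, and every PPT algorithm $D$,
$$
\Pr[D(V_{-i}(x))=1]\le e^\varepsilon\Pr[D(V_{-i}(x'))=1]+\delta+o(1)\qquad(\kappa\to\infty). \tag{1}
$$
Here $\varepsilon>0$ and $\delta\ge0$ are constants, and **$\varepsilon$-private** means $\delta=0$. Condition (1) follows from computational differential privacy (Mironov et al., 2009). We reserve the abbreviation **DP** for the unconditional notion, in which the inequality holds for all events and without the $o(1)$ term. A statement holds **along** an infinite set $I$ if it holds with $\kappa$ restricted to $I$.

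A mechanism with output $T$ is **rectangular** if its densities with respect to some common measure factor as
$$
f(t\mid x)=\prod_{i=1}^k a_i(t,x_i),\qquad a_i\ge0. \tag{2}
$$
The transcript of any protocol is rectangular. The standard lower bounds for unconditional privacy combine (2) with the fact that the transcript is DP. They do not apply under (1), since an encrypted transcript may determine all the inputs.

## 3 Background and Related Work

### 3.1 Private Averaging

Let $v(\varepsilon)=2e^\varepsilon/(e^\varepsilon-1)^2$. This is the variance of the two-sided geometric law $\Pr[j]\propto e^{-\varepsilon|j|}$, which a curator adds to a count (Ghosh et al., 2012). The following version of masked averaging is standard (see Goryczka and Xiong, 2017).

**Baseline 1.** There are $n$ users holding bits, at least $n/k$ of whom are honest. Each user adds the difference of two independent negative binomial variables with shape $k/n$ and ratio $e^{-\varepsilon}$. The users then publish their values under pairwise canceling masks modulo $2^\kappa$. The coalition learns only the noisy sum of the honest values. The noise of any $n/k$ users sums to a two-sided geometric variable, so the protocol is $\varepsilon$-private. The mean squared error of the average is at most $(k\,v(\varepsilon)+o(1))/n^2$.

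Unconditional lower bounds for distributed sums go back to Beimel et al. (2008) and Chan et al. (2012). When each party holds one bit, Kairouz et al. (2015) showed that randomized response is optimal among unconditionally private protocols. This extends the bounds of Goyal et al. (2013) for AND and XOR.

### 3.2 Oblivious Transfer

Consider a two-party protocol without inputs in which a sender obtains bits $s_0,s_1$ and a receiver obtains bits $c,y$. It is a **$(p,q,e)$-weak OT** if the following hold up to $o(1)$:

- $\Pr[y\ne s_c]\le e$;
- no PPT algorithm guesses $c$ from the sender's view with probability above $(1+p)/2$;
- no PPT algorithm guesses $s_{1-c}$ from the receiver's view with probability above $(1+q)/2$.

It is an **OT** if the error and both guessing advantages are negligible. We say that **io-OT exists** if there is an OT along some infinite set. We use one result on amplification.

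**Fact 1** (Wullschleger, 2007). *There is an absolute constant $\eta_0>0$ such that any $(\eta_0,\eta_0,\eta_0)$-weak OT can be turned into an OT.*

The reduction is uniform and attacks the weak protocol at the same security parameter, so Fact 1 holds along any infinite set. Wullschleger's definition also gives the guesser the bit $y\oplus s_c$. This changes a guessing probability by at most $e$, and so affects only the value of $\eta_0$.

**Baseline 2.** Given OT, the users can run any efficient curator by secure computation (Goldreich et al., 1987; Beimel et al., 2008). The average then has mean squared error at most $(v(\varepsilon)+o(1))/n^2$, however many users collude.

### 3.3 Necessary Assumptions

For two-party Boolean functions, Goyal et al. (2013) showed that beating the unconditional bounds requires one-way functions. Khurana et al. (2014) ruled out black-box constructions of optimally accurate protocols from key agreement. For XOR, Goyal et al. (2016) derived OT from optimal accuracy. An advantage of a large constant times $\varepsilon^2$ implies infinitely-often key agreement (Haitner et al., 2018) and also OT (Haitner et al., 2019), whereas randomized response has advantage about $\varepsilon^2/8$. For inner products, error a small multiple of $\sqrt m$ implies key agreement (Haitner et al., 2022), and error $O(m^{1/6})$ implies OT (Haitner et al., 2025).

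The closest predecessor of Theorem 1 is the dichotomy of Haitner et al. (2018). It considers an eavesdropper's best forecast of the outputs and concludes key agreement. From it we take the idea of using nearly optimal efficient predictors along a subsequence of security parameters. To obtain OT we must instead control the participants, who also see their own coins.

Our dichotomy can be read as a computational form of the completeness of nontrivial noisy correlations (Crépeau and Kilian, 1988; Kilian, 2000). Those results assume that each party's information is specified exactly. When it is only bounded, the known reductions leave a gap (Damgård et al., 1999; Wullschleger, 2007).

## 4 A Dichotomy for Oblivious Transfer

### 4.1 The Limit Experiment

Fix a protocol $\Pi$ without inputs; the parties may draw inputs for themselves. Consider independent executions $j=1,2,\dots$, with views $V_i^j$. A **test** is a deterministic polynomial-time algorithm that outputs one bit. It reads $1^\kappa$ and the views $V_i^j$ for $(i,j)$ in a fixed finite set, its **scope**. A randomized algorithm becomes a test by taking its coins from an unread part of a tape. A **simple function** is a real function of finitely many tests.

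There are countably many tests, so their outputs form a random point of the compact space $\{0,1\}^{\mathbb N}$. Every infinite set of security parameters therefore has an infinite subset $I$ along which the law of this point converges weakly. We call $I$ **convergent**, and we call the limiting probability space the **limit experiment**.

In the limit experiment, let $\mathcal F(Q)$ be the $\sigma$-algebra generated by the null sets and the tests with scope in $Q$. Write $\mathcal F_S=\mathcal F(S\times\{1\})$. This represents what $S$ can compute efficiently from one execution. We will use two properties.

- **(L1)** The expectation of a simple function converges along $I$ to its expectation in the limit experiment.
- **(L2)** Simple functions with scope in $Q$ are dense in $L^1(\mathcal F(Q))$. Every event of $\mathcal F(Q)$ can be approximated by a single test with scope in $Q$, because Boolean combinations of tests are tests.

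The executions remain independent and identically distributed in the limit. For a random variable $\phi$ of the first execution, $\phi^j$ denotes its copy in execution $j$. Examining several executions jointly does not help a coalition.

**Lemma 1 (Independent executions).** *For every nonempty $S$ and all bounded random variables $\phi_1,\dots,\phi_N$ of the first execution,*
$$
\mathbb E\Big[\prod_{j=1}^N\phi_j^{\,j}\ \Big|\ \mathcal F(S\times[N])\Big]=\prod_{j=1}^N\big(\mathbb E[\phi_j\mid\mathcal F_S]\big)^j,
$$
*where the superscripts denote copies.*

We can now state our main result.

**Theorem 1 (Dichotomy).** *Let $I$ be convergent for $\Pi$. At least one of the following holds.*

1. *There is an OT along $I$.*
2. *For every partition of the parties into nonempty sets $A,B$ and every bounded $\mathcal F_B$-measurable $\phi$, the prediction $\mathbb E[\phi\mid\mathcal F_A]$ is $\mathcal F_B$-measurable. Equivalently, $\mathcal F_A$ and $\mathcal F_B$ are conditionally independent given $\mathcal F_A\cap\mathcal F_B$.*

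The second case allows the two sides to know much more than an eavesdropper, as they do after agreeing on a key. It excludes any uncertainty on one side about what the other side has learned about it.

### 4.2 Protocol Description

Suppose that the second case fails for $A,B$. Let Alice run the parties in $A$ and Bob those in $B$. Appendix C shows that Bob then has a test $g$ such that
$$
\rho=\mathbb E[g\mid\mathcal F_A]\ \text{ lies in }[1/4,3/4]\text{ and is not }\mathcal F_B\text{-measurable.} \tag{3}
$$
Define Alice's logarithmic loss, and Bob's forecast of it, by
$$
\ell=-\log_2\big(g\rho+(1-g)(1-\rho)\big)\in[0,2],\qquad \mu=\mathbb E[\ell\mid\mathcal F_B].
$$
The pair $(g,\ell)$ determines $\rho$. So (3) gives $\sigma^2:=\mathbb E(\ell-\mu)^2>0$.

The parties use simple functions $\hat\rho\in[1/4,3/4]$ and $\hat\mu\in[0,2]$ of their own views, which approximate $\rho$ and $\mu$. For $z\in\{0,1\}^N$ put
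$$
L(z)=-\sum_{j=1}^N\log_2\big(z_j\rho^j+(1-z_j)(1-\rho^j)\big),
$$
and define $\hat L$ in the same way from $\hat\rho$.

> **Algorithm 1: An erasure channel from $\Pi$**
>
> **Parameters:** an integer $N$, the margin $\Delta=N^{1/4}$, and $g,\hat\rho,\hat\mu$.
>
> 1. Alice and Bob run $N$ independent executions of $\Pi$.
> 2. Bob sets $G=(g^1,\dots,g^N)$ and $R=\lfloor\sum_j\hat\mu^j\rfloor$.
> 3. Bob draws a uniform matrix $W\in\mathbb F_2^{R\times N}$ and a uniform vector $w\in\mathbb F_2^N$. He sends $(R,W,w,WG)$ and outputs $s=\langle w,G\rangle$.
> 4. Alice lists all $z$ with $Wz=WG$ and $\hat L(z)\le R-\Delta$. If there is exactly one, she outputs $a=\langle w,z\rangle$. Otherwise she outputs $a=\bot$.

Since $N$ does not depend on $\kappa$, the algorithm runs in polynomial time. Its ingredients are classical: random binning (Slepian and Wolf, 1973) and leftover hashing (Impagliazzo et al., 1989).

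The essential step is that Bob chooses the hash length from his own view. Alice recovers $G$ when her total loss is somewhat below $R$, and learns almost nothing about $s$ when it is somewhat above. Bob sets $R$ to his forecast of that loss. His forecast is off by order $\sqrt N$ in a direction he cannot predict, so he cannot tell which case occurred. Announcing $R$ may leak information about $G$, but only $O(\log N)$ bits, which the margin absorbs. We therefore never need to analyze what Alice knows about Bob's forecast.

### 4.3 Correctness and Privacy Guarantees

**Proposition 1 (Erasure channel).** *Assume (3). For every $\eta>0$ there are $N,\hat\rho,\hat\mu$ such that, for every PPT algorithm $D$ with one output bit, each of the following has limit at most $\eta$ along $I$:*
$$
\text{(a) }\Pr[a\notin\{s,\bot\}],\qquad
\text{(b) }\big|\mathbb E\big[D(V_{\rm Bob})(\mathbf 1_{a=\bot}-\tfrac12)\big]\big|,\qquad
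\text{(c) }\big|\mathbb E\big[\mathbf 1_{a=\bot}(-1)^{s+D(V_{\rm Alice})}\big]\big|.
$$

The parameters are chosen before $D$, so one protocol withstands adversaries of every polynomial running time. Theorem 1 follows by converting erasures to OT.

### 4.4 Removing the Cryptography

In the second case of Theorem 1, the predictions about the parties' inputs can take the place of a transcript.

**Theorem 2 (From computational to unconditional privacy).** *Suppose that io-OT does not exist. Let $\Pi$ be $(\varepsilon,\delta)$-private along an infinite set $I_0$. Then there are an infinite $I\subseteq I_0$, a rectangular $(\varepsilon,\delta)$-DP mechanism $T$ and a function $y$ such that, on every input, the output law of $\Pi$ converges along $I$ to the law of $y(T)$.*

Nothing is lost in $\varepsilon$, in $\delta$ or in accuracy, and the number of rounds is unrestricted.

**Remark 1 (Scope).** A rectangular mechanism need not be the transcript of a protocol. Theorem 2 transfers those lower bounds whose proofs use only (2) and DP.

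## 5 Thresholds for Averaging and Learning

Each result in this section also holds with $\kappa$ restricted to an infinite set. Conversely, OT along such a set gives the curator's accuracy along it, by Baseline 2. So whenever a curator beats one of the accuracy bounds below, beating it infinitely often is *equivalent* to the existence of io-OT.

### 5.1 Averaging

Let $n=n(\kappa)\to\infty$ be a polynomially bounded, efficiently computable multiple of $k$. Each of $n$ users holds a bit. We require (1), for efficiently computable inputs, against coalitions of $(1-1/k)n$ users. Let $\mathrm{MSE}(\kappa)$ be the worst-case mean squared error of the estimated average.

**Corollary 1 (Masking is optimal).** *Unless io-OT exists, every such $\varepsilon$-private protocol satisfies*
$$
\liminf_{\kappa\to\infty}\ n^2\,\mathrm{MSE}(\kappa)\ \ge\ k\,v(\varepsilon).
$$

This matches Baseline 1, including the constant. With OT the factor $k$ disappears entirely.

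**Remark 2 (Homomorphic encryption).** The Paillier scheme, which GOPA uses for verification, does imply OT. Corollary 1 shows that improving accuracy requires an assumption of at least the strength of io-OT.

### 5.2 Arbitrary Functions of Bits

In randomized response, each party publishes its bit after flipping it with probability $1/(1+e^\varepsilon)$.

**Corollary 2 (Randomized response is optimal).** *Let each party hold one bit, and let $\Pi$ be $\varepsilon$-private. Unless io-OT exists, every limit point of the input-output behavior of $\Pi$ is a randomized post-processing of randomized response.*

This gives the exact threshold for every function, every loss and every fixed number of parties. For two-party XOR, any constant success probability above $(1+e^{2\varepsilon})/(1+e^\varepsilon)^2$ implies io-OT. The corollary applies equally to AND, majority and counting.

### 5.3 Inner Products and Selection

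Inner products arise when two organizations hold different attributes of the same people.

**Corollary 3 (Inner products).** *Fix $m\ge2$, and let two parties hold independent uniform $x_1,x_2\in\{0,1\}^m$, each bit being a record. Unless io-OT exists, every $\varepsilon$-private protocol satisfies, for all $\lambda\ge0$,*
$$
\limsup_{\kappa\to\infty}\ \Pr\big[|Y-\langle x_1,x_2\rangle|\le\lambda\big]\le C_\varepsilon\frac{(\lambda+1)\ln m}{\sqrt m},
$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

Randomized response has error $O_\varepsilon(\sqrt m)$, so the exponent $1/2$ is optimal. The result of Haitner et al. (2025) has exponent $1/6$, but it is not subject to the two limitations stated in Section 1.

In **selection**, each of $n$ users holds a record in $\{0,1\}^d$. On every input, with probability at least $2/3$, the protocol must name a coordinate whose average is within $1/5$ of the largest. Choosing the most accurate of $d$ classifiers is a task of this kind.

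**Corollary 4 (Selection).** *There are absolute constants $c_0,d_0>0$ with the following property. Fix $d\ge d_0$ and a multiple $n$ of $4$. Unless io-OT exists, selection that is $\varepsilon$-private against coalitions of $n/2$ users requires $n\ge c_0d/\varepsilon$.*

Running Baseline 1 on each coordinate needs $O(d\log d/\varepsilon)$ users. With OT, the exponential mechanism (McSherry and Talwar, 2007) needs $O(\log d/\varepsilon)$.

### 5.4 Weak Oblivious Transfer

Damgård et al. (1999) showed that $(p,q,e)$-weak OT exists unconditionally when $p+q+2e\ge1$. The amplification theorems we know of cover only part of the remaining region when $e>0$. The dichotomy covers all of it, though not by a black-box reduction.

**Corollary 5 (Amplification threshold).** *If a $(p,q,e)$-weak OT exists for constants with $p+q+2e<1$, then io-OT exists.*

## 6 Conclusion

Without oblivious transfer, efficient protocols have the same conditional independence that limits unconditionally private ones. Masked averaging is then optimal down to its constant, and randomized response is optimal for every function of the users' bits. It remains open whether the same thresholds yield OT for all large security parameters. It is also open whether Corollaries 3 and 4 hold when the data size is tied polynomially to $\kappa$. Our argument gives neither, because it does not bound the running time of the predictors in advance.

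# SUPPLEMENTARY MATERIAL

## Appendix A: Proof of Lemma 1

Let $Q_j=(S\times\{j\})\cup([k]\times([N]\setminus\{j\}))$. We first show that, for every bounded variable $\phi$ of the first execution,
$$
\mathbb E[\phi^j\mid\mathcal F(Q_j)]=(\mathbb E[\phi\mid\mathcal F_S])^j. \tag{4}
$$
The right side is $\mathcal F(Q_j)$-measurable. Put $\psi=\phi-\mathbb E[\phi\mid\mathcal F_S]$. By (L2), it suffices to show that $\mathbb E[D\psi^j]=0$ for every test $D$ with scope in $Q_j$.

Given $\eta>0$, choose a simple function $\hat\psi$ of the first execution with $\|\psi-\hat\psi\|_1\le\eta$. Define a test $D'$ on the view of $S$ in one execution. It treats that execution as number $j$, simulates the other $N-1$ executions, and runs $D$. It takes its coins from a tape of $S$, beyond all positions that $\Pi$, $\hat\psi$ and $D$ can read.

For every $\kappa$ we have $\mathbb E[D\hat\psi^j]=\mathbb E[D'\hat\psi]$, and by (L1) the same holds in the limit. Since $D'$ is $\mathcal F_S$-measurable, $\mathbb E[D'\psi]=0$. Hence $|\mathbb E[D\psi^j]|\le2\eta$. As $\eta$ is arbitrary, (4) follows.

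Now let $Z$ be bounded and $\mathcal F(S\times[N])$-measurable. In $\mathbb E[Z\prod_j\phi_j^{\,j}]$, replace each $\phi_j^{\,j}$ in turn by $(\mathbb E[\phi_j\mid\mathcal F_S])^j$. At step $j$ all other factors are $\mathcal F(Q_j)$-measurable, so (4) shows that the expectation is unchanged. The final product is $\mathcal F(S\times[N])$-measurable, which proves the lemma. ∎

## Appendix B: Proof of Proposition 1

**Passing to the limit.** We may let Bob draw a $2N\times N$ matrix and use its first $R$ rows. His coins in step 3 then have constant length and are independent of the executions. For each fixed value of these coins, $D(V_{\rm Bob})$ is a test with scope in $B\times[N]$. For each fixed value of his message, $D(V_{\rm Alice})$ is a test with scope in $A\times[N]$.

All three quantities thus involve finitely many tests and finitely many independent coins. By (L1), it suffices to bound them in the limit experiment with these coins adjoined. Write
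$$
\mathcal A=\mathcal F(A\times[N]),\qquad\mathcal B=\mathcal F(B\times[N]),\qquad M=\sum_j\mu^j.
$$
In the rest of this proof, $o(1)$ refers to $N\to\infty$ and is uniform in $D$.

**What each side knows.** Lemma 1 applied to $A$ gives
$$
\Pr[G=z\mid\mathcal A]=2^{-L(z)}. \tag{5}
$$
Lemma 1 applied to $B$ shows that, given $\mathcal B$, the variables $\ell^j-\mu^j$ are independent and centered. They are bounded by $2$, and their sum is $L(G)-M$. Their conditional variances are the copies of $\mathbb E[(\ell-\mu)^2\mid\mathcal F_B]$. By the law of large numbers, the sum $\Sigma_N^2$ of these variances satisfies $\Sigma_N^2/N\to\sigma^2>0$ in probability.

By the Berry–Esseen theorem, the conditional distribution function of $(L(G)-M)/\Sigma_N$ is within $O(1/\Sigma_N)$ of the standard normal one. Define the disjoint events
$$
E_-=\{L(G)\le M-2\Delta\},\qquad E_+=\{L(G)\ge M+2\Delta\}.
$$
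Since $\Delta=o(\sqrt N)$, we obtain
$$
\mathbb E\big|\Pr[E_\pm\mid\mathcal B]-\tfrac12\big|=o(1). \tag{6}
$$
In particular, $\Pr[E_-\cup E_+]=1-o(1)$.

**Choosing the approximations.** For each $N$, use (L2) and clipping to choose $\hat\rho,\hat\mu$ so accurate that, with probability at least $1-1/N$,
$$
\max_z|\hat L(z)-L(z)|\le1\quad\text{and}\quad|R-M|\le2. \tag{7}
$$
This is possible by Markov's inequality, because the logarithm is Lipschitz on $[1/4,3/4]$.

**Proof of (a).** Since $\sum_z2^{-\hat L(z)}=1$, at most $2^{R-\Delta}$ strings satisfy $\hat L(z)\le R-\Delta$. Each $z\ne G$ satisfies $Wz=WG$ with probability $2^{-R}$. So Alice's list contains a string other than $G$ with probability at most $2^{-\Delta}$. This bounds (a).

**Proof of (b).** Suppose that the list has no wrong string, that (7) holds, and that $\Delta\ge3$. On $E_-$ we have $\hat L(G)\le R+3-2\Delta\le R-\Delta$, so $a=s$. On $E_+$ we have $\hat L(G)>R-\Delta$, so $a=\bot$. Also, the event
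$$
F=\{L(G)\ge R+\Delta\}
$$
holds on $E_+$ and fails on $E_-$. Hence the events $\{a=\bot\}$, $E_+$ and $F$ agree outside a set of probability $o(1)$.

For each value of Bob's coins, $D(V_{\rm Bob})$ is $\mathcal B$-measurable. Replacing $\{a=\bot\}$ by $E_+$ and applying (6) bounds (b) by $o(1)$.

**Proof of (c).** Replace $\{a=\bot\}$ by $F$, at cost $o(1)$. For $r\in\{0,\dots,2N\}$ put
$$
u_r(z)=\Pr[G=z,\ R=r,\ F\mid\mathcal A].
$$
Since $L(z)$ is $\mathcal A$-measurable, $u_r(z)=0$ unless $L(z)\ge r+\Delta$. By (5), $u_r(z)\le2^{-r-\Delta}$ for all $z$. As $\sum_zu_r(z)\le1$, we get $\sum_zu_r(z)^2\le2^{-r-\Delta}$.

Given $\mathcal A$, the guess $D(V_{\rm Alice})$ depends only on Bob's message. The conditional contribution of $\{R=r\}$ is therefore at most
$$
\mathbb E_{W,w}\sum_{b\in\mathbb F_2^r}\Big|\sum_{z:\,Wz=b}u_r(z)(-1)^{\langle w,z\rangle}\Big|
\ \le\ \Big(2^r\sum_zu_r(z)^2\Big)^{1/2}\le2^{-\Delta/2}.
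$$
The first inequality uses Cauchy–Schwarz and the orthogonality of characters in $w$. Summing over $r$ gives $(2N+1)2^{-\Delta/2}=o(1)$.

Taking $N$ large makes all three bounds at most $\eta$. ∎

## Appendix C: Proof of Theorem 1

The two forms of the second case are equivalent, since both say that $\mathbb E[\phi\mid\mathcal F_A]=\mathbb E[\phi\mid\mathcal F_A\cap\mathcal F_B]$ for all bounded $\mathcal F_B$-measurable $\phi$. Suppose that this fails for some $A,B$.

**Finding the test.** Conditional expectation is linear and continuous on $L^1$, and $L^1(\mathcal F_B)$ is closed. By (L2), there is a test $g_0$ with scope in $B\times\{1\}$ such that $\mathbb E[g_0\mid\mathcal F_A]$ is not $\mathcal F_B$-measurable. Let $g$ be $g_0$ flipped with probability $1/4$, using two bits of a tape of $B$ that neither $\Pi$ nor $g_0$ reads. Then
$$
\mathbb E[g\mid\mathcal F_A]=\tfrac14+\tfrac12\mathbb E[g_0\mid\mathcal F_A].
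$$
So (3) holds and Proposition 1 applies.

**From erasures to weak OT.** We use a form of the reduction of Crépeau (1987). Run Algorithm 1 independently $2K$ times, arranged in $K$ pairs. Alice announces the first pair in which exactly one run is erased. She outputs the position $c\in\{0,1\}$ of the unerased run and its value $y$. Bob outputs his two bits from that pair as $s_0,s_1$. If there is no such pair, Alice announces the first pair and outputs random bits. The bounds below hold up to $o(1)$ along $I$.

Consider an efficient experiment that depends only on Bob's views of the runs and on the erasure indicators. Replace the indicators one at a time by fair coins. The other runs can be simulated, so each replacement changes the acceptance probability by an expression of the form
$$
\mathbb E\big[(D_1(V_{\rm Bob})-D_0(V_{\rm Bob}))(\mathbf 1_{a=\bot}-\tfrac12)\big].
$$
By (b), this is at most $2\eta$ in absolute value. The total change is at most $4K\eta$.

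With fair coins, $c$ is uniform given Bob's views and the announcement, and a suitable pair exists except with probability $2^{-K}$. In the real protocol, Bob therefore guesses $c$ with probability at most $1/2+4K\eta$. A suitable pair exists except with probability $2^{-K}+4K\eta$. Together with (a), this gives $\Pr[y\ne s_c]\le2^{-K}+6K\eta$.

Now consider an algorithm that guesses $s_{1-c}$ from Alice's view. For each run $j$, define an attack on that run which simulates the others. It outputs the guess if $j$ is the erased run of the first suitable pair, and a fair coin otherwise. By (c), this event contributes at most $\eta$ to $\mathbb E(-1)^{\text{guess}+s_{1-c}}$. Summing over $j$ and adding the case of no suitable pair bounds this correlation by $2^{-K}+6K\eta$.

We have a weak OT along $I$ with all three parameters at most $2^{-K}+8K\eta$. Choose $K$ and then $\eta$ to make this less than $\eta_0$, and apply Fact 1. ∎

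## Appendix D: Proof of Theorem 2

Let each party draw its input $X_i$ from a fixed law $\nu_i$ with full support, using a constant number of coins, and then run $\Pi$. Choose $I\subseteq I_0$ convergent for this protocol, and work in the limit experiment. The second case of Theorem 1 holds.

Let $\mathcal F_{-i}=\mathcal F_{[k]\setminus\{i\}}$, and define
$$
\pi_i(x_i)=\Pr[X_i=x_i\mid\mathcal F_{-i}],\qquad T=(Y,\pi_1,\dots,\pi_k).
$$
On input $x$, our mechanism outputs a sample from the law of $T$ given $X=x$. The function $y$ returns the first component. Convergence of the output laws follows from (L1).

**The mechanism is rectangular.** By Theorem 1, $\pi_j$ is $\mathcal F_{\{j\}}$-measurable. It is therefore $\mathcal F_{-i}$-measurable for $i\ne j$, and for $i=j$ this holds by definition. All parties know $Y$. So the pair $(T,X_{-i})$ is $\mathcal F_{-i}$-measurable for every $i$.

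This pair contains $\pi_i$, so the tower property shows that the law of $X_i$ given $(T,X_{-i})$ is $\pi_i$. By the chain rule,
$$
\Pr[X=x\mid T]=\prod_i\pi_i(x_i).
$$
By Bayes' rule, the law of $T$ given $X=x$ has density $\prod_i\pi_i(x_i)/\nu_i(x_i)$ with respect to the law of $T$. This is (2).

**The mechanism is DP.** Let $x,x'$ differ in one record of party $i$. The coins that the other parties used to draw their inputs have the same law given $X=x$ and given $X=x'$. Apply (1) for each of their finitely many values, average, and pass to the limit. This gives
$$
\Pr[D=1\mid X=x]\le e^\varepsilon\Pr[D=1\mid X=x']+\delta
$$
for every test $D$ on the view of the other parties. By (L2), the inequality extends to all events of $\mathcal F_{-i}$. These include all events determined by $T$. ∎

## Appendix E: Proofs of the Corollaries

We assume throughout that io-OT does not exist. We use two consequences of (2) for a rectangular $\varepsilon$-DP mechanism.

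- For almost every $t$ with $f(t\mid\cdot)\not\equiv0$, changing one record changes $a_i(t,\cdot)$ by a factor of at most $e^\varepsilon$.
- If the parties' inputs are independent, they remain independent given $T$.

### E.1 Proof of Corollary 1

We first need a form of the optimality of geometric noise (compare Ghosh et al., 2012).

**Lemma 2.** *Let $J$ be uniform on $\{0,\dots,m\}$. Suppose that, given $T$, the probabilities of consecutive values of $J$ differ by a factor of at most $e^\varepsilon$. Then $\mathbb E\operatorname{Var}(J\mid T)\ge v(\varepsilon)-o(1)$ as $m\to\infty$, uniformly in $T$.*

*Proof.* Put $\alpha=e^{-\varepsilon}$ and $h=\lfloor\sqrt m\rfloor$. Write $\mathbb E[J\mid T]=j_0+\theta$, with $j_0$ an integer and $|\theta|\le1/2$. We may assume $\mathbb E\operatorname{Var}(J\mid T)\le v(\varepsilon)$. Then Chebyshev's inequality gives
$$
\Pr[j_0\notin[h,m-h]]\le\frac{4h}{m+1}+\frac{v(\varepsilon)}{h^2}=o(1).
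$$

Fix a value of $T$ with $j_0\in[h,m-h]$. Let $u_0,u_+,u_-$ be the conditional probabilities of $J=j_0$, $J>j_0$ and $J<j_0$. Put $b=\sum_{i=1}^h\alpha^i$, and let $\Gamma$ take the value $i\in\{1,\dots,h\}$ with probability $\alpha^i/b$.

On each side of $j_0$, the ratio $\Pr[J=j_0\pm i\mid T]/\alpha^i$ is nondecreasing in $i$ within the support. So $u_\pm\ge bu_0$, and conditionally on either side, $|J-j_0|$ stochastically dominates $\Gamma$. Therefore
$$
\operatorname{Var}(J\mid T)\ge u_0\theta^2+u_+\mathbb E(\Gamma-\theta)^2+u_-\mathbb E(\Gamma+\theta)^2.
$$
The vector $(u_0,u_+,u_-)$ lies in the triangle with vertices $(1,b,b)/(1+2b)$, $(0,1,0)$ and $(0,0,1)$. Evaluating at the vertices gives
$$
\operatorname{Var}(J\mid T)\ge\min\Big\{\frac{2b\,\mathbb E\Gamma^2}{1+2b},\ \mathbb E(\Gamma-\tfrac12)^2\Big\}.
$$
As $h\to\infty$, the two terms tend to $2\alpha/(1-\alpha)^2=v(\varepsilon)$ and to $v(\varepsilon)+1/4$. ∎

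Suppose that $n^2\mathrm{MSE}\le kv(\varepsilon)-\gamma$ along an infinite set, for some $\gamma>0$. Fix a large $m$. Split the users into $k$ equal groups, each run by one party. In each group, fix all bits except the first $m$ to zero.

Multiply the output by $n$, clip it to $[0,km]$, and round it to a fixed grid so fine that the squared error grows by at most $\gamma/2$. This gives an $\varepsilon$-private protocol on fixed finite sets. By Theorem 2, some rectangular $\varepsilon$-DP mechanism estimates the sum with mean squared error at most $kv(\varepsilon)-\gamma/2$ on every input.

Give party $i$ the input $1^{J_i}0^{m-J_i}$, with the $J_i$ independent and uniform. They remain independent given $T$, and each satisfies the hypothesis of Lemma 2. So the mean squared error is at least
$$
\mathbb E\operatorname{Var}\Big(\sum_iJ_i\,\Big|\,T\Big)=\sum_i\mathbb E\operatorname{Var}(J_i\mid T)\ge k\,(v(\varepsilon)-o(1)).
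$$
This is a contradiction for large $m$. ∎

### E.2 Proof of Corollary 2

Apply Theorem 2 along a set on which the behavior converges to the given limit point. The rest is the argument of Kairouz et al. (2015).

Let $r(z\mid b)$ be the probability that randomized response reports $z$ on the bit $b$. The vectors $r(0\mid\cdot)$ and $r(1\mid\cdot)$ generate the cone of nonnegative vectors whose two entries differ by a factor of at most $e^\varepsilon$. Expanding each $a_i(t,\cdot)$ in these vectors gives
$$
f(t\mid x)=\sum_{z\in\{0,1\}^k}h(t,z)\prod_ir(z_i\mid x_i),\qquad h\ge0.
$$
Integrating over $t$ yields $\sum_z\big(\int h(t,z)\,dt\big)\prod_ir(z_i\mid x_i)=1$ for all $x$. The matrix of this system is stochastic and invertible, so every integral equals $1$. Thus $h(\cdot,z)$ is a probability density for each $z$, and $T$ is a post-processing of the responses. ∎

### E.3 Proof of Corollary 3

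Apply Theorem 2 along a set that attains the limit superior. The rest is the Fourier argument of McGregor et al. (2010).

Condition on $T$. The two inputs, which we call $X$ and $Z$, are independent. Each of their bits, given the earlier ones, takes each value with probability at least $\beta=1/(1+e^\varepsilon)$. In particular, $\Pr[Z=z]\le e^{-\beta m}$ for all $z$.

Let $Q\ge2$ be an integer, $\omega=e^{2\pi \mathrm i/Q}$, and $\varphi(w)=\mathbb E\,\omega^{\langle w,X\rangle}$ for $w\in\mathbb Z_Q^m$. A bit $b$ with both probabilities at least $\beta$ satisfies $|\mathbb E\,\omega^{\xi b}|^2\le1-8\beta/Q^2$ for $\xi\not\equiv0$.

Let $S$ be the sum of $r$ copies of $X$ minus the sum of $r$ more, all independent. Given the earlier coordinates of all copies, Fourier inversion bounds the probability of $S_j\equiv0\pmod Q$ by $(1+Qe^{-8\beta r/Q^2})/Q$. Taking $r=\lceil Q^2\ln(2Q/\beta)/(8\beta)\rceil$, we obtain
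$$
\sum_w|\varphi(w)|^{2r}=Q^m\Pr[S\equiv0]\le e^{\beta m/2}.
$$
For $\xi\not\equiv0$, the map $z\mapsto\xi z$ is injective on $\{0,1\}^m$. Hence
$$
\big|\mathbb E\,\omega^{\xi\langle X,Z\rangle}\big|^{2r}\le\mathbb E|\varphi(\xi Z)|^{2r}\le e^{-\beta m/2}.
$$

If $m\ge4r\ln Q/\beta$, every nontrivial Fourier coefficient of $\langle X,Z\rangle$ modulo $Q$ has modulus at most $1/Q$. Each value of the inner product then has probability at most $2/Q$. The condition holds for $Q=\lfloor c_\varepsilon\sqrt m/\ln m\rfloor$ with $c_\varepsilon$ small enough.

The output is fixed given $T$, so it is within $\lambda$ of the inner product with probability at most $2(2\lambda+1)/Q$. If this choice gives $Q<2$, the claimed bound is trivial for large $C_\varepsilon$. ∎

### E.4 Proof of Corollary 4

We use the main lemma of Razborov (1992). There are constants $\alpha,\beta\in(0,1)$ such that, for all large $d$, there are laws $\nu_0$ on disjoint pairs and $\nu_1$ on intersecting pairs of subsets of $[d-1]$ with
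$$
\nu_1(P)\ge\alpha\,\nu_0(P)-2^{-\beta d}
$$
for every product set $P$ of pairs. By averaging over level sets, every product $u$ of a nonnegative function of the first set and a nonnegative function of the second satisfies
$$
\mathbb E_{\nu_1}u\ge\alpha\,\mathbb E_{\nu_0}u-2^{-\beta d}\max u. \tag{8}
$$

Split the users into two halves and apply Theorem 2. Given sets $S_1,S_2\subseteq[d-1]$, let every user in half $i$ hold the indicator of $S_i$ in the first $d-1$ coordinates. Set the last coordinate to $1$ for a fixed three quarters of the users. If the sets are disjoint, $d$ is the only correct answer. If they intersect, $d$ is incorrect. So the mechanism decides disjointness with error at most $1/3$.

Take the majority of $r$ independent repetitions, where the absolute constant $r$ makes the error at most $\alpha/4$. The joint density $f$ is still rectangular. Any two inputs differ in at most $n$ records, so $\int\max_xf(t\mid x)\,dt\le e^{r\varepsilon n}$.

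Apply (8) to $f(t\mid\cdot)$ and integrate over the $t$ that give the answer "disjoint". This yields
$$
\frac\alpha4\ge\frac{3\alpha}4-2^{-\beta d}e^{r\varepsilon n}.
$$
Thus $e^{r\varepsilon n}\ge(\alpha/2)2^{\beta d}$, which gives $n\ge c_0d/\varepsilon$ for large $d$. ∎

### E.5 Proof of Corollary 5

Apply Theorem 1 to the weak OT, and let $\mathcal C$ be the intersection of the two parties' $\sigma$-algebras. Given $\mathcal C$, the pairs $(s_0,s_1)$ and $(c,y)$ are independent. Put
$$
\pi_i=\Pr[c=i\mid\mathcal C],\qquad b_i=\big|\mathbb E[(-1)^{s_i}\mid\mathcal C]\big|.
$$
The sender can guess the likelier value of $c$ given $\mathcal C$. The receiver can guess the likelier value of $s_{1-c}$ given $\mathcal C$ and $c$. By (L2), tests approximate both strategies, so
$$
p\ge\mathbb E|\pi_0-\pi_1|,\qquad q\ge\mathbb E[\pi_0b_1+\pi_1b_0].
$$
Conditional independence also gives
$$
1-2e\le\mathbb E(-1)^{y+s_c}\le\mathbb E[\pi_0b_0+\pi_1b_1].
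$$
Therefore $1-2e-q\le\mathbb E[(\pi_0-\pi_1)(b_0-b_1)]\le p$, which contradicts $p+q+2e<1$. ∎
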